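# Limits on quantum enhancements in large action spaces with independent features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based agents choose their actions by searching a large action space. Quantum computers accelerate this search quadratically in unstructured spaces and exponentially in certain spaces built from codes. We prove limits on this enhancement that hold for every action space. In our model, each action is evaluated from at most $n$ features, the features are independent random variables accessed through a black box, and only queries are counted. Let $d$ be the Littlestone dimension of the family of feature sets. We show that a quantum agent making $q$ queries can be replaced by a classical agent making $(qn)^{O(d)}/\varepsilon$ queries, which reproduces the joint law of the action and its features to error $\varepsilon$. An exponential dependence on $d$ is necessary. For sums of uniform $\pm1$ features, we also show that the advantage in reward is at most quadratic, up to a logarithm. If a quantum agent earns $gn$ on average, a classical agent with at most $n$ queries earns $g^2n/(16\ln(7qn))$. For quantum agents that make all their queries in parallel, polynomially many classical queries remove the logarithm, and we obtain the optimal leading constant.

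## I. Introduction

Reinforcement learning (RL) in large action spaces faces a trade-off between the quality of a decision and the cost of making it. Jerbi et al. [1] gave numerical evidence that energy-based models learn better than deep $Q$-networks in such spaces, at the price of a sampling bottleneck. They proposed quantum subroutines that reduce this price quadratically. Their work raises a basic question: how much can quantum deliberation help an agent, and which property of the action space controls the answer?

Quadratic speed-ups are not the limit. When the actions are the words of a suitable code and their symbols receive independent random scores, the algorithm of Yamakawa and Zhandry [2] finds good actions exponentially faster than any classical algorithm. Decoded quantum interferometry (DQI) [3] gives related advantages in approximate optimization, and there are recent proofs and extensions of such oracle separations [4, 5]. These results concern particular families of codes. They do not say what other action spaces might allow.

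*Contributions.* We bound the quantum advantage for arbitrary action spaces, in the query model with independent features. The controlling parameter is the Littlestone dimension $d$, which measures how many mistakes it takes to learn which features an action uses.

1. Every $q$-query quantum agent has a classical counterpart with $(qn)^{O(d)}/\varepsilon$ queries that earns the same expected reward, up to $\varepsilon$. This holds simultaneously for all $[0,1]$-valued rewards that depend on the chosen action and its features (Theorem 2). A superpolynomial speed-up therefore needs unbounded $d$. The result extends to learning agents with quantum memory when the features are drawn afresh at each step (Corollary 1).
2. For sums of uniform signs, classical agents with at most $n$ queries achieve the square of the normalized quantum gain, up to a factor $O(\log(qn))$ (Theorem 3). This holds even where matching the quantum gain takes exponentially many queries.
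3. For the same rewards and one round of parallel quantum queries, the logarithm disappears (Theorem 4). To leading order at small gains, the semicircle law of DQI is then the largest advantage that any action space allows.

The main tool is a measure-and-reprogram argument in which an online learner decides what to reprogram (Theorem 1). None of our bounds depends on the number of actions or on the total number of features.

Sec. II introduces the model and earlier work. Sec. III gives the classical simulation, and Sec. IV compares the rewards of quantum and classical agents. Sec. V discusses what remains open. Three proofs are deferred to the appendices.

## II. Background & preliminaries

### A. Merit functions built from features

Fix a state of the environment. A network assigns to each index $j$ in a finite set $J$ a *feature* $x_j$ in a finite alphabet. Each action $a$ in a finite space $\mathcal A$ has a known *support* $S_a\subseteq J$ with $|S_a|\le n$. We write $x_a$ for the restriction of the table $x$ to $S_a$. The merit or reward of $a$ is an arbitrary function of $(a,x_a)$.

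For example, $a$ can be a slate of $n$ items, $x_j$ the network's output on item $j$, and the merit the negative free energy of a classical or quantum Boltzmann machine clamped to $x_a$. This mirrors the deep energy models of Ref. [1], where feature layers feed a Boltzmann machine.

**Independent features.** The entries $x_j$ are independent, with known and otherwise arbitrary laws. This models a network whose internal structure the agent does not exploit. Some such assumption is needed: if $x$ hides a period, Simon's algorithm [6] finds two equal features exponentially faster than any classical method, already for $n=2$.

**Access model.** Identify the alphabet with a cyclic group. A quantum query is $O_x|j,u\rangle=|j,u+x_j\rangle$, and inverse or controlled queries are also allowed. A quantum agent with $q\ge1$ queries prepares

$$|\psi_x\rangle=U_qO_xU_{q-1}\cdots U_1O_xU_0|0\rangle$$

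and performs a projective measurement $\{P_a\}$. Its policy is $\pi(a|x)=\|P_a\psi_x\|^2$. A classical agent is a randomized decision tree. Computation between queries is free for both.

### B. The dimension of an action space

Let $\mathcal B$ be a nonempty family of subsets of $J$. A *consistent tree* for $\mathcal B$ is a binary tree in which each internal node carries an index $j$ and has a $0$-child and a $1$-child. Each leaf carries a set of $\mathcal B$. This set must contain every index at which its path takes the $1$-child and omit every index at which it takes the $0$-child.

The *Littlestone dimension* [7] is the largest $d$ for which some consistent tree has all its leaves at depth $d$. Throughout, $d$ is the dimension of $\{S_a:a\in\mathcal A\}$. We have $d\le n$. We assume $d\geq1$, since otherwise all supports coincide.

A *learner* assigns a hypothesis $h(\tau)\subseteq J$ to each finite sequence $\tau$ of indices. We call $(j_1,\dots,j_k)$ a *mistake sequence for $a$* if

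$$j_i\in S_a\,\triangle\,h(j_1,\dots,j_{i-1})\qquad\text{for all } i\le k .$$

An *$(m,w)$-learner* has hypotheses of size at most $w$ and no mistake sequence longer than $m$.

**Lemma 1.** *Every action space has a $(2d,4dn)$-learner.*

The proof is in Appendix A. Natural spaces have simple learners with $w=n$.

- **Disjoint supports**, as for the outputs of a deep $Q$-network. One mistake reveals the support, so $m=1$.
- **Factored actions** $a=(u_1,\dots,u_k)$, with features attached to fixed groups of sub-actions. Predict the indices determined by the sub-actions seen so far. Each mistake reveals a new sub-action, so $m=k$, although $n$ can be as large as $2^k-1$.
- **Codes** in which distinct supports share fewer than $k$ indices. Here $m=k$.

### C. Earlier work

The closest result is the lifting theorem of Yamakawa and Zhandry [8], based on the measure-and-reprogram technique [9, 10]. For a condition verified from $n$ values of a random oracle, it converts a quantum algorithm into a classical one and loses a factor $(2q+1)^{2n}$ in success probability. Cojocaru et al. [11] improve this loss to $O(q^2/n^2)^n$ for $q\geq n$.

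For uniform binary features these losses say nothing, since any feature pattern already has probability at least $2^{-n}$. We keep the measure-and-reprogram framework and replace $n$ in the exponent by $O(d)$. Mistake bounds have been used before in the opposite direction, to design quantum algorithms [12, 13].

The Aaronson–Ambainis conjecture [14] predicts a polynomial classical simulation for decision problems on uniformly random inputs. Ref. [2] shows that the analogous statement for search is false. Our simulation is unconditional and covers search problems of bounded dimension. It does not imply the conjecture, because it only reproduces correlations between an action and that action's own features.

## III. From quantum to classical deliberation

### A. Description of the algorithm

The classical agent simulates the quantum agent on a made-up table $y$. It uses the true table $x$ only on the learner's current hypothesis. At a few randomly chosen queries it measures the index register and treats the outcome as a mistake of the learner. A single measurement can then reprogram many entries.

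Write $O_\tau$ for the oracle of the table that equals $x$ on $h(\tau)$ and $y$ elsewhere.

> **Algorithm 1: Learner-guided simulation**
>
> 1. Choose uniformly a word $c\in\{0,\mathsf x,\mathsf y\}^q$ with at most $m$ nonzero letters. Start with $\tau$ empty.
> 2. Simulate the quantum agent, treating query $t$ as follows.
>    - If $c_t=0$, apply $O_\tau$.
>    - Otherwise measure the index register, obtaining $j$. Apply $O_x$ or $O_y$ according to $c_t$, and append $j$ to $\tau$.
> 3. Output the result of the final measurement.

The simulation needs $x$ only on $m+1$ hypotheses and $m$ measured indices. It is therefore a classical agent with at most $(m+1)w+m$ queries. Call its policy $\kappa_y(a|x)$.

**Theorem 1 (Lifting with a learner).** *Suppose that $\mathcal A$ has an $(m,w)$-learner, and let $K=(2q+1)^{2m}(n+w)^m$. For all tables $x,y$ and all actions $a$,*

$$\pi(a|z)\le K\,\kappa_y(a|x),\tag{1}$$

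*where $z$ equals $x$ on $S_a$ and $y$ elsewhere. With the learner of Lemma 1, $K\le(7qn)^{4d}$ and Algorithm 1 makes at most $14n^3$ queries.*

*Proof.* Let $E_j$ project the index register on $j$. All oracles are block diagonal in this register, and block $j$ depends only on entry $j$. Hence, for every $\tau$,

$$O_z=O_\tau+\sum_{j\in S_a\setminus h(\tau)}(O_x-O_y)E_j-\sum_{j\in h(\tau)\setminus S_a}(O_x-O_y)E_j .\tag{2}$$

Expand the queries in $\psi_z$ in time order using Eq. (2), starting from the empty $\tau$. In each term that picks up a factor $E_j$, append $j$ to $\tau$ before expanding the next query. Every sequence produced is a mistake sequence for $a$, so its length is at most $m$. We obtain

$$P_a\psi_z=\sum_{c}\sum_{\tau}\pm\,\phi_{c,\tau}.$$

Here $c$ records the choices among $O_\tau$, $O_xE_j$ and $O_yE_j$. The sequence $\tau$ ranges over mistake sequences whose length is the number of nonzero letters of $c$. By construction, $\|\phi_{c,\tau}\|^2$ is the probability that Algorithm 1, given $c$, observes $\tau$ and outputs $a$.

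The number $\Gamma$ of words is at most $(2q+1)^m$. Each word has at most $(n+w)^m$ associated sequences. The Cauchy–Schwarz inequality gives

$$\pi(a|z)\le\Gamma(n+w)^m\sum_{c,\tau}\|\phi_{c,\tau}\|^2\le\Gamma^2(n+w)^m\kappa_y(a|x).$$

For $m=2d$ and $w=4dn\le4n^2$, we have $K\le(45q^2n^2)^{2d}\le(7qn)^{4d}$ and $(m+1)w+m\le14n^3$. ∎

Now draw $x$ and $y$ independently from the same product law. For each $a$, the table $z$ then has this law too, and $z_a=x_a$. Multiplying Eq. (1) by any $R(a,x_a)\ge0$, averaging and summing over $a$ gives

$$\mathbb E_{\rm classical}\,R(a,x_a)\ \ge\ K^{-1}\,\mathbb E_{\rm quantum}\,R(a,x_a).\tag{3}$$

### B. Matching the quantum agent

Repeating Algorithm 1 need not remove the loss in Eq. (3), because it might succeed only on rare tables. We instead adapt each repetition to the entries already seen.

**Theorem 2 (Classical simulation).** *Let the features be independent and let $0<\varepsilon\le1$. For every $q$-query quantum agent there is a classical agent with at most*

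$$30\,n^3(7qn)^{4d}/\varepsilon$$

*queries whose law of $(a,x_a)$ is within total variation distance $\varepsilon$ of the quantum agent's. With an $(m,w)$-learner, $\lceil K/\varepsilon\rceil\big((m+1)w+m+n\big)$ queries suffice.*

*Proof.* First fix a reward $R(a,x_a)\in[0,1]$. Let $R^*$ be the reward of the quantum agent, run separately on the same table.

The classical agent performs $T=\lceil K/\varepsilon\rceil$ rounds. Conditioned on its transcript so far, $x$ still has a product law, in which the queried entries are fixed. In each round the agent draws $y$ from this conditional law, runs Algorithm 1, and queries the support of the resulting action. At the end it outputs the best action found.

Let $\rho_t$ be the best reward after $t$ rounds, with $\rho_0=0$. Apply Eq. (3) to the conditional law and to the reward $(R-\rho_t)_+$, then average over transcripts:

$$\mathbb E[\rho_{t+1}-\rho_t]\ge K^{-1}\mathbb E(R^*-\rho_t)_+\ge K^{-1}\mathbb E(R^*-\rho_T)_+ .$$

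The left sides sum to at most $1$. Hence $\mathbb E(R^*-\rho_T)_+\le K/T\le\varepsilon$, and so $\mathbb E\rho_T\ge\mathbb ER^*-\varepsilon$.

Now consider the zero-sum game in which one player picks a $\{0,1\}$-valued reward and the other picks a deterministic decision tree within the query budget. The payoff is the quantum expected reward minus the classical one. Both strategy sets are finite. Every mixture of rewards is $[0,1]$-valued, so it has a response with payoff at most $\varepsilon$.

By the minimax theorem, one randomized tree has payoff at most $\varepsilon$ against every reward. This is the claimed bound on total variation distance. For the learner of Lemma 1, each round costs at most $15n^3$ queries and $T\le2K/\varepsilon$. ∎

For disjoint supports the cost is $O(n^2q^2/\varepsilon)$. The quadratic dependence on $q$ is optimal there, by Grover search. For actions with $k$ factors the cost is $(qn)^{O(k)}/\varepsilon$, however the features are combined.

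In particular, suppose a quantum agent samples a Boltzmann policy $\pi(a|x)\propto e^{\beta M(a,x_a)}$. The classical agent then reproduces the joint law of action, features and merit value, at a cost that depends on $\beta$ only through $q$. We do not claim that it reproduces the policy conditioned on the entire table.

### C. Learning agents

Consider an interaction of $T$ steps. Its *visible history* consists of the states, the actions, the features of the chosen actions, and the rewards.

We assume that at each step the agent has access only to a fresh table. Given the visible history, this table has a prescribed product law and is independent of the past. The environment responds using only the visible history and its own randomness.

**Corollary 1.** *In this setting, consider a quantum agent with $q$ queries per step and arbitrary quantum memory. There is a classical agent with $30Tn^3(7qn)^{4d}/\varepsilon$ queries per step whose visible history is within total variation distance $\varepsilon$ of the quantum agent's, in every such environment.*

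*Proof.* Given a visible history, the quantum memory is in a mixed state that does not depend on the environment's response rule or on the fresh table. After purifying this state, the next step is a $q$-query agent. Replace it using Theorem 2 with error $\varepsilon/T$. Couple the two interactions step by step until they first differ. ∎

## IV. Performance comparison between quantum and classical agents

When $d$ is large, matching a quantum agent can be exponentially expensive. We now ask how much reward a classical agent can secure with few queries.

In this section the features are independent uniform signs, and the reward is the *score*

$$\operatorname{sc}(a,x)=\sum_{j\in S_a}x_j .$$

An agent's *gain* is its expected score divided by $n$. An agent that makes no queries has gain zero.

### A. Arbitrary quantum agents

**Theorem 3 (Quadratic law).** *For independent uniform signs and any action space, every $q$-query quantum agent has expected score at most*

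$$\sqrt{8nd\ln(7qn)},$$

*while a classical agent with $d\le n$ queries has expected score $d/2$. In particular, a quantum gain $g\ge0$ implies a classical gain of at least*

$$\frac{g^2}{16\ln(7qn)} .$$

*Proof.* Fix $\lambda>0$. In Eq. (1), draw $y$ uniformly, and draw the entries of $x$ independently with probabilities $e^{\lambda x_j}/(2\cosh\lambda)$. For a given $a$, the table $z$ has density $e^{\lambda\operatorname{sc}(a,z)}/(\cosh\lambda)^{|S_a|}$ with respect to the uniform law.

Average Eq. (1) and sum over $a$. The right side sums to $K$. Hence, on a uniform table, the quantum agent satisfies

$$\mathbb E\,e^{\lambda\operatorname{sc}}\le K(\cosh\lambda)^n\le Ke^{\lambda^2n/2}.$$

Jensen's inequality and the best choice of $\lambda$ give $\mathbb E\operatorname{sc}\le\sqrt{2n\ln K}$, which is the first claim.

The classical agent walks down a consistent tree whose leaves are all at depth $d$. It queries the index at each node and takes the $1$-child exactly when the answer is $+1$. It outputs an action whose support labels the leaf.

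The queried indices in this support are exactly those with value $+1$, and there are $d/2$ of them on average. Unqueried indices contribute zero in expectation. ∎

The first bound is also a quantum lower bound. In any action space, achieving gain $g\geq0$ takes at least $e^{g^2n/(8d)}/(7n)$ queries.

### B. One round of quantum queries

A *one-round* agent makes its $q$ queries in parallel and then measures. This is the query pattern of DQI when the scores are given by an oracle. For such agents a different argument removes the logarithm.

**Theorem 4 (Sharp law for one round).** *Let the features be independent uniform signs. Put $B=\lceil\log_2(8n)\rceil$ and $Q=4nq^3B^2$. For any action space, let $C$ be the best expected score of a classical agent with $Q$ queries. Then the expected score $G$ of every one-round $q$-query quantum agent satisfies*

$$G\le2\sqrt{\frac{n(C+1)}{\gamma}}+\frac{C}{1-\gamma}\qquad\text{for all }\gamma\in(0,1).$$

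*In particular, with $v=(C+1)/n$, its gain is at most $2\sqrt v+O(v^{3/4})$.*

The proof reveals a random part of the agent's Fourier support, in the spirit of the pinning lemma [15]. Indices that this makes predictable can be queried classically. The remaining indices have many alternatives, among which a classical agent can choose.

*Proof.* For signs, a query is equivalent to a phase query. The state after the queries is therefore

$$\psi_x=\sum_{|D|\le q}\chi_D(x)\,v_D,\qquad\chi_D(x)=\prod_{j\in D}x_j ,$$

with mutually orthogonal vectors $v_D$. Absorb the last unitary into the measurement and put $P^j=\sum_{a:\,j\in S_a}P_a$. Orthogonality of the characters gives

$$G=\sum_j\sum_{D\not\ni j}2\operatorname{Re}\langle v_D|P^j|v_{D\cup\{j\}}\rangle.\tag{4}$$

Let $(D,a)$ be a random pair with law $\|P_av_D\|^2$, and put $\eta=q/Q$. For $Y\subseteq U\subseteq J$, define the *heavy* indices

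$$H(U,Y)=\{j\notin U:\ \Pr[j\in D\mid D\cap U=Y]>\eta\}.$$

We take this set to be empty if the condition has probability zero. Since $|D|\le q$, there are at most $Q$ heavy indices.

Fix $t\in[0,1)$, and let $U$ contain each index independently with probability $t$. The terms of Eq. (4) with $j\notin U$ have expected sum $(1-t)G$. In these terms, $D$ and $D\cup\{j\}$ have the same intersection $Y$ with $U$. We split them according to whether $j\in H(U,Y)$.

*Step 1: heavy indices.* Fix $U$ and $Y$, and put $\psi_x^Y=\sum_{D\cap U=Y}\chi_D(x)v_D$. Since the $v_D$ are orthogonal, $\|\psi^Y_x\|^2=\Pr[D\cap U=Y]$ for every $x$. The heavy terms for this pair sum to

$$\mathbb E_x\sum_a\|P_a\psi^Y_x\|^2\sum_{j\in S_a\cap H(U,Y)}x_j\ \le\ \Pr[D\cap U=Y]\ \mathbb E_x\max_a\sum_{j\in S_a\cap H(U,Y)}x_j .$$

The last expectation is at most $C$, because a classical agent can query $H(U,Y)$ and output the maximizer. All heavy terms together thus contribute at most $C$.

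*Step 2: light indices.* Define

$$\Lambda(t)=\mathbb E\,\big|(S_a\cap D)\setminus\big(U\cup H(U,D\cap U)\big)\big| .$$

Over the remaining terms, the expected sum of $\|P^jv_D\|^2$ is at most $(1-t)n$. The expected sum of $\|P^jv_{D\cup\{j\}}\|^2$ equals $\Lambda(t)$. The Cauchy–Schwarz inequality and Step 1 give

$$G\le\frac{C}{1-t}+2\sqrt{\frac{n\Lambda(t)}{1-t}} .\tag{5}$$

*Step 3: choosing $t$.* Lemma 2 in Appendix B shows that

$$\int_0^1\frac{\Lambda(t)}{1-t}\,dt\le C+1.\tag{6}$$

Hence some $t\in[0,\gamma]$ has $\Lambda(t)/(1-t)\le(C+1)/\gamma$. Inserting this value in Eq. (5) proves the bound.

For the last statement, take $\gamma=1-v^{1/4}$ when $v\le1/16$. For larger $v$ it is trivial, since the gain is at most $1$. ∎

### C. Tightness

The following example is a random-code variant of the constructions in Refs. [2–4]. We claim no novelty for the separation itself. We include a proof in Appendix C because we also need to control the dimension.

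**Proposition 1.** *Let $1\le\ell<n$ and $Q\geq1$ be integers, and let $\varepsilon>0$. There is an action space with supports of size $n$ and $d\le\ell+2+\log_2(\ell+1)$ such that the following hold for independent uniform signs.*

1. *Let $f$ be a real polynomial on $\{\pm1\}^n$ with degree at most $\ell$ and $\mathbb Ef^2=1$. Some one-round quantum agent with $n$ queries has a law of $x_a$ within total variation distance $\varepsilon$ of $2^{-n}f^2$.*
2. *Every classical agent with $Q$ queries has expected score at most $\ell+1+\sqrt{2n\ln(2Q+1)}$. It obtains score $n$ with probability at most $(2Q+1)2^{\ell+1-n}$.*

To apply this, let $f_k=\binom nk^{-1/2}\sum_{|I|=k}\chi_I$. These functions are orthonormal. Multiplication by the sum of the $n$ signs is tridiagonal in this basis, with entry $\sqrt{k(n-k+1)}$ between $f_{k-1}$ and $f_k$.

Take $\ell=\lfloor\delta n\rfloor$ with $0<\delta\le1/2$. Let $f$ be the normalized sum of the last $\lceil\sqrt\ell\rceil$ functions among $f_0,\dots,f_\ell$. As $n\to\infty$ and $\varepsilon\to0$, the quantum gain tends to $2\sqrt{\delta(1-\delta)}$, which is the semicircle law [3]. The classical gain with $2^{o(n)}$ queries is at most $\delta+o(1)$. We draw three conclusions.

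- Letting $\delta\to0$ shows that the constant $2$ in Theorem 4 is optimal. It also shows that Theorem 3 is tight up to a factor $O(\log(qn))$.
- At $\delta=1/2$ the quantum gain tends to $1$, while $e^{n/200}$ classical queries give at most $0.6+o(1)$. The simulation in Theorem 2 must therefore cost $2^{\Omega(d)}$ queries in general.
- With $f=f_\ell$ and $\ell=\lfloor\sqrt n\rfloor$, the quantum agent obtains score $n$ with probability arbitrarily close to $\binom n\ell2^{-n}$. A loss $n^{\Omega(d)}$ in Eq. (3) is thus unavoidable for classical agents with polynomially many queries.

## V. Conclusion and Outlook

For independent black-box features, the Littlestone dimension of the action space bounds the degree of any quantum speed-up in deliberation. Spaces with a separate output per action, or with boundedly many sub-actions, allow only polynomial speed-ups. Spaces of large dimension can allow exponential ones. For sums of uniform signs, even these improve the gain at most quadratically, up to a logarithm.

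Two gaps remain. We have not removed the logarithm from Theorem 3 for adaptive quantum agents, and we conjecture that polynomially many classical queries suffice to remove it. The worst-case cost of simulation lies between $2^{\Omega(d)}$ and $(qn)^{O(d)}$, and we do not know whether the exponent of $q$ must grow with $d$.

Our classical agents are efficient in queries but may need long computations. The results therefore leave room for advantages in running time, and for advantages that exploit correlations between the features of a trained network.

## Appendix A: A learner with small hypotheses

We prove Lemma 1 using the expected-depth potential of Filmus et al. [16]. Learners with $O(d)$ mistakes and simple hypotheses also appear in Ref. [17]. The argument below gives explicit constants.

**The potential.** Let $\mathcal B$ be a nonempty family of supports. Let $e(\mathcal B)$ be the largest expected depth of a uniformly random walk down a consistent tree for $\mathcal B$. No index repeats along a path, so the maximum exists.

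Let $\mathcal B_{j,0}$ and $\mathcal B_{j,1}$ be the subfamilies that omit and contain $j$. If both are nonempty, joining their optimal trees gives

$$e(\mathcal B)\ge1+\tfrac12\big(e(\mathcal B_{j,0})+e(\mathcal B_{j,1})\big).\tag{A1}$$

Equality holds when $j$ is the root of an optimal tree. At least one of the two subfamilies has smaller Littlestone dimension than $\mathcal B$. By induction on $|\mathcal B|$, the potential is therefore at most twice the dimension, so $e(\mathcal B)\le2d$.

**The learner.** The learner starts with the family of all supports. With current family $\mathcal B$, it predicts

$$h=\{j:\ \mathcal B_{j,0}=\emptyset\ \text{ or }\ e(\mathcal B_{j,0})\le e(\mathcal B)-1\}.$$

After a mistake at $j$, it keeps the sets that disagree with $h$ at $j$. If none remains, it predicts $\emptyset$ from then on.

Along a mistake sequence for $a$, the set $S_a$ is always kept. A mistake at $j\in h$ lowers $e$ by at least $1$, by definition. For a mistake at $j\notin h$, both subfamilies are nonempty and $e(\mathcal B_{j,0})>e(\mathcal B)-1$. Eq. (A1) then gives $e(\mathcal B_{j,1})<e(\mathcal B)-1$. Hence there are at most $2d$ mistakes.

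**The size of $h$.** Take an optimal tree for $\mathcal B$, and let $p_j$ be the probability that the random leaf contains $j$. Then $\sum_jp_j\le n$. It suffices to show that $p_j\ge1/(4d)$ for every $j\in h$.

Call a node *full* if all leaves in its subtree contain $j$. If the root is full, then $p_j=1$. Otherwise, cut each path at its first node that has a full child. That node is not full, so we can turn it into a leaf labelled by a set below it that omits $j$. The result is a consistent tree for $\mathcal B_{j,0}$.

The walk reaches a cut node with probability at most $2p_j$. Each removed subtree has expected depth at most $2d$. Thus $e(\mathcal B_{j,0})\ge e(\mathcal B)-4dp_j$, and $j\in h$ forces $p_j\ge1/(4d)$. ∎

## Appendix B: Light indices yield classical reward

**Lemma 2.** *With the notation of Theorem 4 and its proof, Eq. (6) holds.*

*Proof.* Give each index an independent uniform time $u_j\in[0,1]$, and put $U_j=\{i:u_i<u_j\}$. Call $j$ *light* if $j\notin H(U_j,D\cap U_j)$.

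Given $u_j=t$, the set $U_j$ has the law of $U$ conditioned on $j\notin U$. The integral in Eq. (6) is therefore

$$L=\mathbb E\,\#\{j\in S_a\cap D:\ j\text{ is light}\}\le n .$$

We construct a classical agent with expected score at least $L-1$.

**The agent.** It draws the times and generates $D$ one element at a time, in increasing order of time. Given the elements so far, let $r(j)$ be the conditional probability that $j$ comes next.

Whether a candidate $j$ would be light is determined by the times and the elements so far. A light candidate has $r(j)\le\eta$. Indeed, $r(j)$ is at most the probability of $j\in D$ given that $D\cap U_j$ consists of exactly those elements.

Let $\alpha$ be the total probability of the light candidates. The agent proceeds as follows.

- With probability $1-\alpha$, it draws from the other outcomes, including the end of $D$, in proportion to their probabilities. It makes no query.
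- With probability $\alpha$, it draws $B$ independent light candidates from $r/\alpha$ and queries them. It keeps the first with value $+1$, or the first candidate if there is none. It discards the others.

Finally it draws $a$ from its conditional law given $D$. It makes at most $qB\le Q$ queries.

**An ideal experiment.** Suppose that every draw receives a fresh sign, even if its index has been drawn before. The position of the kept candidate then depends only on signs, which are independent of the drawn indices. So $(D,a)$ has exactly the intended law. Given $(D,a)$ and the times, each kept light index has expected sign $1-2^{1-B}$.

Under the same conditioning, each discarded draw has law $r/\alpha$, so it lies in $S_a$ with probability at most $n\eta/\alpha$. Given the past, that draw takes place with probability $\alpha$. The expected number of discarded draws in $S_a$ is thus at most $qBn\eta$.

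Let $Z\le n$ be the sum of the signs of the kept light indices in $S_a$, minus the number of discarded draws in $S_a$. We have shown that

$$\mathbb EZ\ge(1-2^{1-B})L-qBn\eta .$$

**The real experiment.** The two experiments can be coupled to agree until some index is drawn twice among the queried candidates. By the same cancellation of $\alpha$, this has probability at most $(qB)^2\eta/2$.

Without a repetition, the sum of the queried signs in $S_a$ is at least $Z$. With a repetition, it is at least $-n\ge Z-2n$. Unqueried signs have mean zero. Hence

$$C\ge L-2^{1-B}n-qBn\eta-n(qB)^2\eta .$$

Since $2^B\geq8n$ and $\eta=1/(4nq^2B^2)$, each subtracted term is at most $1/4$. ∎

## Appendix C: Proof of Proposition 1

Let $J=[n]\times[N]$. Draw $M=\lceil N^{\ell+1/2}\rceil$ independent uniform words $w_1,\dots,w_M\in[N]^n$. Action $i$ has support $\{(k,w_i(k)):k\in[n]\}$. We let $N\to\infty$ with all other parameters fixed, and show that the required properties hold with probability tending to one.

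**Small sets meet few supports.** Fix a set of $s\le\max(Q,n)$ indices. A given support contains $\ell+1$ of them with probability at most $2^n(s/N)^{\ell+1}$. The probability that $2s+1$ supports do so is therefore $O(N^{-s-1/2})$.

There are at most $(nN)^s$ such sets. With probability $1-o(1)$, every set of size $s\le\max(Q,n)$ thus meets at most $2s$ supports in more than $\ell$ indices.

**Dimension.** Suppose $d>\ell$, and take a consistent tree with all leaves at depth $d$. Follow $\ell+1$ consecutive $1$-children from the root. Below this node lie $2^{d-\ell-1}$ distinct supports that share $\ell+1$ indices. Hence $2^{d-\ell-1}\le2(\ell+1)$.

**Classical agents.** Call an action *exposed* once $\ell+1$ indices of its support have been queried. At most $2Q$ actions become exposed.

Fix $\lambda>0$. At the moment an action is exposed, the conditional mean of its $e^{\lambda\operatorname{sc}}$ is at most $e^{\lambda(\ell+1)+\lambda^2n/2}$. The same bound holds at the end for an output that was never exposed. Summing over these at most $2Q+1$ candidates gives

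$$\mathbb E\,e^{\lambda\operatorname{sc}}\le(2Q+1)\,e^{\lambda(\ell+1)+\lambda^2n/2}.$$

Jensen's inequality and the best choice of $\lambda$ give the bound on the expected score. Each candidate has conditional probability at most $2^{\ell+1-n}$ of having score $n$, which gives the second bound.

**An approximate isometry.** Let $\mathcal V\subseteq\mathbb C^{[N]^n}$ be spanned by the functions that depend on at most $\ell$ coordinates. Let $\Pi$ be its projector, and let $\Delta\le2^nN^\ell$ be its dimension.

The space $\mathcal V$ is invariant under permuting the symbols in each coordinate. Hence $\|\Pi|u\rangle\|^2=\Delta/N^n$ for every word $u$. Put

$$F=\sqrt{N^n/M}\,\sum_i|i\rangle\langle w_i| .$$

Then $\Pi F^\dagger F\Pi$ has mean $\Pi$, and it is a sum of independent positive semidefinite matrices of norm $\Delta/M$.

We use the matrix Chernoff bound [18]. Let $X_i$ be independent positive semidefinite $\Delta\times\Delta$ matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i=I$. Then, for $0<\xi<1$,

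$$\Pr\Big[\big\|\textstyle\sum_iX_i-I\big\|>\xi\Big]\le2\Delta\,e^{-\xi^2/(3b)} .$$

Here $b=O(N^{-1/2})$. With probability $1-o(1)$, the restriction of $F$ to $\mathcal V$ is therefore within $o(1)$, in operator norm, of an isometry $W$. This isometry does not depend on $x$.

**The quantum agent.** Define

$$|\varphi_k^0\rangle=N^{-1/2}\sum_{u\in[N]}|u\rangle,\qquad|\varphi_k^1\rangle=N^{-1/2}\sum_{u\in[N]}x_{(k,u)}|u\rangle .$$

Write $f=\sum_I\hat f(I)\chi_I$, and identify each $I\subseteq[n]$ with its bit string. One round of $n$ controlled queries prepares

$$\sum_I\hat f(I)\,|I\rangle\otimes\bigotimes_k|\varphi_k^{I_k}\rangle .$$

For each $k$, flip the bit $I_k$ controlled on register $k$ being orthogonal to $\varphi_k^0$. We have $\mathbb E_x|\langle\varphi^0_k|\varphi^1_k\rangle|^2=1/N$. The result is therefore within $o(1)$, in mean square over $x$, of $|\emptyset\rangle\otimes|g_x\rangle$, where

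$$|g_x\rangle=N^{-n/2}\sum_{u\in[N]^n}f\big(x_{(1,u_1)},\dots,x_{(n,u_n)}\big)\,|u\rangle\in\mathcal V .$$

Apply an isometry that extends $W$ into a larger space and measure, assigning an arbitrary action to any additional outcome. Up to an error $o(1)$ in mean square, the measured vector is

$$F|g_x\rangle=M^{-1/2}\sum_{a=1}^Mf(x_a)|a\rangle .$$

For each fixed action $a$, the pattern $x_a$ is uniform on $\{\pm1\}^n$. The output thus has feature pattern $z$ with probability $2^{-n}f(z)^2+o(1)$, uniformly in $f$. Taking $N$ large enough completes the proof. ∎
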